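# STOCHASTIC DOMINANCE UNDER BAYESIAN LEARNING: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

First-order stochastic dominance between two people's forecasts need not survive the arrival of common data. Bikhchandani, Segal and Sharma (1992), henceforth BSS, determined when it does.¹ Their main result, Theorem 2, concerns priors on a finite family of simple lotteries of one of three types. It says that dominance holds after every sample exactly when the priors are ordered by likelihood ratio. This paper gives a short, self-contained proof.

An example shows the idea. Three coins have success probabilities $\frac14,\frac12,\frac34$, and the priors on them are $F=(0.3,0.2,0.5)$ and $G=(0.4,0.4,0.2)$. If a sample has likelihood $L_i$ under coin $i$, the posterior mean under $F$ minus that under $G$ has the sign of
$$-L_1L_2+7L_1L_3+4L_2L_3 .$$
Each pair of coins contributes one term, and the negative coefficient marks the pair on which the likelihood ratio order fails. After $2n$ failures and $n$ successes the sum is proportional to $-72^n+7\cdot27^n+4\cdot24^n$, which is negative for $n\ge3$. To expose the violation it is enough to make the offending coins the two most likely, by a wide margin.

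The general proof has the same two steps. One identity writes the difference of posterior expectations as a sum over pairs, which gives sufficiency at once. For necessity, we show that sample frequencies given by an explicit mixture of two adjacent lotteries make those two the most likely. This follows from $\ln z\le z-1$.

The idea of using large samples that favor two lotteries equally is due to BSS, and our Lemma 2 is the adjacent case of their Lemma A.3. Their proof of the theorem, the only earlier one we know, passes through six lemmas. Four parts of it are not needed here:

- the induction on the sample size in the proof of sufficiency;
- the type-by-type construction of frequencies for every pair of lotteries, which differentiates the likelihood in cumulative probabilities;
- the separate argument, with a second choice of frequencies, for the conditions on the supports;
- the computation of limiting posteriors, which requires finer control of the samples than convergence of their frequencies (Example A.1).

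The tools are standard. The identity is the two-by-two Cauchy–Binet formula (Karlin (1968)). Hart and Rinott (2020) use it to compare priors, and they also test adjacent states one pair at a time. They may design a signal for each pair, whereas here the sampling process is fixed. The forms of the likelihood ratio order that we use are reviewed by Dümbgen and Mösching (2023). Inequality (A.2) below compares Kullback–Leibler divergences along an ordered triple. Comparisons of this kind are familiar (see, for example, Yu (2010)), and we claim no novelty for the inequality itself. For two outcomes, BSS credit the equivalence of statements (i) and (ii) of the theorem to Berry and Fristedt (1985).

Section 2 states the theorem and two lemmas. Section 3 gives an extension that comes with the method and is not needed for the theorem. Appendix I contains the proofs, and Appendix II the examples.

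## 2 Characterizing Bayes' First-Order Stochastic Dominance

Fix final outcomes $x_1<\dots<x_M$ and distinct simple lotteries $X_1,\dots,X_N$, where $X_i$ gives $x_j$ probability $P_{ij}>0$. The compound lotteries $F=(\alpha_1,\dots,\alpha_N)$ and $G=(\beta_1,\dots,\beta_N)$ are probability distributions on $X_1,\dots,X_N$. Only lotteries that occur in $F$ or $G$ are listed, so $\alpha_i+\beta_i>0$ for every $i$.²

A sample is a vector $T=(t_1,\dots,t_M)$ of nonnegative integers, where $t_j$ counts the observations of $x_j$. Its likelihood under $X_i$ is $L_i(T)=\prod_j P_{ij}^{t_j}$. For a function $u$ of the outcome, write $u_j=u(x_j)$ and $E[u|X_i]=\sum_j u_jP_{ij}$. By Bayes' rule, the expectation of $u$ under the posterior $F(T)$ is
$$E[u|F(T)]=\frac{\sum_i\alpha_iL_i(T)\,E[u|X_i]}{\sum_i\alpha_iL_i(T)},\tag{2.1}$$
and likewise for $G(T)$.

**Definition 1:** $F$ dominates $G$ by *Bayes' first-order stochastic dominance*, written $F\succeq_1G$, if $E[u|F(T)]\ge E[u|G(T)]$ for every sample $T$ and every nondecreasing $u$.

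**Definition 2:**³ The lotteries $X_1,\dots,X_N$ are of

- *type 1* if $P_{i+1,j}/P_{ij}$ is nondecreasing in $j$ for each $i<N$;
- *type 2* if $P_{ij}$ is nonincreasing in $i$ for each $j<M$;
- *type 3* if $P_{ij}$ is nondecreasing in $i$ for each $j>1$.

The types enter the proof only through the next two lemmas.

**Lemma 1:** *For lotteries of type 1, 2 or 3, $E[u|X_i]$ is nondecreasing in $i$ whenever $u$ is nondecreasing, and $E[x|X_i]$ is strictly increasing in $i$.*

**Lemma 2:** *For lotteries of type 1, 2 or 3 and each $i<N$, there are $\theta_1,\dots,\theta_M>0$ such that the numbers $\ell_r=\sum_j\theta_j\ln P_{rj}$ satisfy*
$$\ell_r<\ell_i=\ell_{i+1},\qquad\forall r\notin\{i,i+1\}.$$

The conditions on the priors are that, for some $a,b\in\{1,\dots,N\}$,
$$\alpha_i>0\iff i\ge a,\qquad\qquad\beta_i>0\iff i\le b,\tag{2.2}$$
$$\frac{\alpha_i}{\alpha_{i+1}}\le\frac{\beta_i}{\beta_{i+1}},\qquad a\le i<b.\tag{2.3}$$
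Put $F_i=\sum_{r\le i}\alpha_r$ and $G_i=\sum_{r\le i}\beta_r$, with $F_0=G_0=0$.

**Theorem 1 (BSS, Theorem 2):** *If $X_1,\dots,X_N$ are of type 1, 2 or 3, then each of these statements implies the others:*

*(i) $F\succeq_1G$;*

*(ii) $E[x|F(T)]\ge E[x|G(T)]$ for every $T$;*

*(iii) (2.2) and (2.3) hold;*

*(iv) (2.2) holds, and some convex function $f$ has $F_i=f(G_i)$ for $a-1\le i\le b$.*

In the working paper the range in (iv) begins at $a$. The point $i=a-1$ has to be included, since otherwise (iv) does not imply the other statements (Example A.2).

## 3 Simple Lotteries Ordered by Hazard Rates

Let $S_{ij}=P_{ij}+\dots+P_{iM}$ and $h_{ij}=P_{ij}/S_{ij}$. The lotteries are *ordered by hazard rates* if each $h_{ij}$ is nonincreasing in $i$. They are *ordered by reversed hazard rates* if each $P_{ij}/(P_{i1}+\dots+P_{ij})$ is nondecreasing in $i$. The two expressions
$$\frac1{h_{ij}}=\sum_{m\ge j}\frac{P_{im}}{P_{ij}}=\frac{1-\sum_{m<j}P_{im}}{P_{ij}}$$
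show, respectively, that types 1 and 2 are ordered by hazard rates. Symmetrically, type 3 is ordered by reversed hazard rates. The next result therefore contains Theorem 1, and Example A.3 shows that it covers more families.

**Theorem 2:** *Statements (i)–(iv) are equivalent whenever $X_1,\dots,X_N$ are ordered by hazard rates or by reversed hazard rates.*

## Appendix I

### Proofs

**Proof of Lemma 1:** Let $r<s$. There is an index $c$ such that $P_{sj}\le P_{rj}$ for $j<c$ and $P_{sj}\ge P_{rj}$ for $j>c$. For type 1, take the first $j$ at which the nondecreasing ratio $P_{sj}/P_{rj}$ is at least 1. For type 2 take $c=M$, and for type 3 take $c=1$. If $u$ is nondecreasing, every term on the right of
$$E[u|X_s]-E[u|X_r]=\sum_j(u_j-u_c)(P_{sj}-P_{rj})$$
is nonnegative. Distinct lotteries differ in at least two coordinates, so for $u(x)=x$ some term is positive. ■

**Proof of Lemma 2:** Put $H_k(r)=\sum_jP_{kj}\ln P_{rj}$, and suppose that $r<s\le k$ or $k\le s<r$. Since $\ln z<z-1$ for $z\ne1$, and $X_r\ne X_s$,
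$$H_k(r)-H_k(s)<\sum_j\frac{P_{kj}}{P_{sj}}\,(P_{rj}-P_{sj})=\sum_j\frac{(P_{kj}-P_{sj})(P_{rj}-P_{sj})}{P_{sj}}.\tag{A.1}$$
The equality uses $\sum_j(P_{rj}-P_{sj})=0$.

For type 1, the first sum is $E[u|X_r]-E[u|X_s]$ with $u_j=P_{kj}/P_{sj}$. This $u$ is nondecreasing if $r<s\le k$ and nonincreasing if $k\le s<r$, so the sum is at most 0 by Lemma 1. For types 2 and 3, all $M$ coordinates are monotone along the family, because probabilities add to 1. Hence $P_{sj}$ lies between $P_{kj}$ and $P_{rj}$, and each term of the second sum is at most 0. Thus $H_k$ has a single peak at $k$:
$$H_k(1)<\dots<H_k(k)>\dots>H_k(N).\tag{A.2}$$

In particular, $A=H_{i+1}(i+1)-H_{i+1}(i)$ and $B=H_i(i)-H_i(i+1)$ are positive. Take
$$\theta=AX_i+BX_{i+1},\qquad\text{so that}\qquad\ell_r=AH_i(r)+BH_{i+1}(r).$$
By (A.2), $\ell_1<\dots<\ell_i$ and $\ell_{i+1}>\dots>\ell_N$. Finally, $\ell_i-\ell_{i+1}=AB-BA=0$. ■

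**Proof of Theorem 1:** Write $U_i=E[u|X_i]$ and $\Delta_{rs}=\alpha_s\beta_r-\alpha_r\beta_s$. Multiplying $E[u|F(T)]-E[u|G(T)]$ by the two positive denominators from (2.1) gives
$$\sum_{r,s}\alpha_s\beta_r(U_s-U_r)L_r(T)L_s(T)=\sum_{r<s}\Delta_{rs}(U_s-U_r)L_r(T)L_s(T).\tag{A.3}$$

Let $\rho_i=\alpha_i/(\alpha_i+\beta_i)\in[0,1]$. Then $\Delta_{rs}=(\alpha_r+\beta_r)(\alpha_s+\beta_s)(\rho_s-\rho_r)$ has the sign of $\rho_s-\rho_r$. Condition (2.2) says that the zeros of the sequence $\rho$ come first and its ones come last. Condition (2.3) says that it is nondecreasing in between. So (iii) says exactly that $\rho_1\le\dots\le\rho_N$.

(iii) ⇒ (i). For nondecreasing $u$, every term on the right of (A.3) is nonnegative by Lemma 1.

(i) ⇒ (ii). Take $u(x)=x$.

(ii) ⇒ (iii). Fix $i<N$, take $\theta$ from Lemma 2, and let $T^n=(\lfloor n\theta_1\rfloor,\dots,\lfloor n\theta_M\rfloor)$. Then $\ln L_r(T^n)=n\ell_r+O(1)$ for each $r$. Every pair $r<s$ other than $(i,i+1)$ has $\ell_r+\ell_s<\ell_i+\ell_{i+1}$, so
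$$\frac{L_r(T^n)L_s(T^n)}{L_i(T^n)L_{i+1}(T^n)}\longrightarrow0 .$$
By (ii), the sum (A.3) is nonnegative for $u(x)=x$ and $T=T^n$. Divide it by $L_i(T^n)L_{i+1}(T^n)$ and let $n\to\infty$ to obtain $\Delta_{i,i+1}(U_{i+1}-U_i)\ge0$. Lemma 1 gives $U_{i+1}>U_i$, and hence $\rho_i\le\rho_{i+1}$.

(iii) ⇔ (iv). Under (2.2), the points $(G_i,F_i)$, $a-1\le i\le b$, have strictly increasing abscissas. The segments joining them have slopes $\alpha_i/\beta_i$, $a\le i\le b$. A convex function passes through the points exactly when these slopes are nondecreasing, which is (2.3). ■

**Proof of Theorem 2:** The preceding arguments need only the conclusion of Lemma 1 and (A.2). Suppose that the lotteries are ordered by hazard rates. Then $S_{ij}=\prod_{m<j}(1-h_{im})$ is nondecreasing in $i$. Since the lotteries are distinct, the conclusion of Lemma 1 follows from
$$E[u|X_i]=u_1+\sum_{j>1}(u_j-u_{j-1})S_{ij}.$$

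Next, $P_{rj}=h_{rj}\prod_{m<j}(1-h_{rm})$ and $h_{rM}=1$, so
$$H_k(r)=\sum_{j<M}S_{kj}\big[h_{kj}\ln h_{rj}+(1-h_{kj})\ln(1-h_{rj})\big].$$
For $0<h<1$, the function $h\ln z+(1-h)\ln(1-z)$ falls strictly as $z$ moves away from $h$ in either direction. If $r<s\le k$ or $k\le s<r$, then $h_{sj}$ lies between $h_{kj}$ and $h_{rj}$ for every $j$, and differs from $h_{rj}$ for some $j<M$. Hence $H_k(r)<H_k(s)$, which is (A.2).

For reversed hazard rates, negate the outcomes and list both outcomes and lotteries in reverse order. The new family is ordered by hazard rates, and the change preserves both required properties. ■

## Appendix II

### Examples

**Example A.1:** Convergence of frequencies does not determine the limiting posterior. Let $X_1=(\frac23,\frac13)$, $X_2=(\frac13,\frac23)$ and $T^n=(n,\,n+\lfloor\sqrt n\rfloor)$. The frequencies tend to $(\frac12,\frac12)$, where the two lotteries fit equally well. Yet $L_2(T^n)/L_1(T^n)=2^{\lfloor\sqrt n\rfloor}\to\infty$.

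An argument that needs this ratio to tend to 1 must select its samples more carefully, for instance by simultaneous Diophantine approximation when the frequencies are irrational. In (A.3) the leading term contains only the product $L_iL_{i+1}$, so rounding down is enough.

**Example A.2:** Statement (iv) needs the index $a-1$. With $X_1,X_2$ as above, let $F=(\frac23,\frac13)$ and $G=(\frac13,\frac23)$, so that $a=1$ and $b=2$. The convex function $f(z)=(1+z)/2$ has $F_i=f(G_i)$ for $i=1,2$. But before any observation, $x_2$ has probability $\frac49$ under $F$ and $\frac59$ under $G$. Thus (i) and (ii) fail.

**Example A.3:** Let $X_1=(\frac12,\frac14,\frac14)$, $X_2=(\frac12,\frac18,\frac38)$ and $X_3=(\frac14,\frac3{16},\frac9{16})$. Their hazard rates $(h_{i1},h_{i2})$ are $(\frac12,\frac12)$, $(\frac12,\frac14)$ and $(\frac14,\frac14)$, so Theorem 2 applies. The family is not of type 1, because $P_{2j}/P_{1j}$ is not monotone in $j$. It is not of type 2 or 3, because $P_{i2}$ is not monotone in $i$.

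## Footnotes

¹ Numbering and comments on the original argument refer to the September 1990 working paper. We have not compared it with the journal version.

² Both conventions are needed for the theorem. If a lottery could be listed twice, or with zero weight under both priors, then two identical beliefs could violate (iii).

³ The copy of the working paper available to us lacks several pages, including the one that displays these definitions. Type 1 is stated as in its Lemma A.2. Types 2 and 3 are reconstructed from its description of Figures 2 and 3 and the example after its Lemma 2. For these two types, our proof uses only that the lotteries are ordered by first-order stochastic dominance and that each $P_{ij}$ is monotone in $i$, in a direction that may depend on $j$.
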